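# Equilibrium-Glide Entry Optimization by a Single Second-Order Cone Program

Claude

*Autonomous unpublished manuscript*

**Convex methods for entry flight linearize the equations of motion repeatedly and do not guarantee a global optimum. This paper shows that a class of three-dimensional problems needs no linearization. The setting is equilibrium glide over a non-rotating sphere, with limits on heating rate, load, dynamic pressure and bank angle. Target-relative states and a relaxed control set make the nonlinear dynamics a convex constraint, so that closest approach to a target ahead of the vehicle becomes one second-order cone program. When its solution misses the target, it is a global optimum of the original problem, with rapid bank reversals admitted, if and only if its range-to-go is strictly decreasing. If the maximum range is below 90 deg, the two optimal values agree for maximum crossrange and for every target whose downrange is at least the length of the maximum-crossrange track. A terminal heading is handled under a further condition. For the full equations of motion, with an exponential atmosphere, an altitude ceiling and level flight at both ends, the exact closest-approach cases give the global optimum up to an error that vanishes with the scale height and rotation rate.**

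## I. Introduction

Second-order cone programming (SOCP) offers a global optimum, polynomial complexity and a certificate of infeasibility. In powered descent these properties pass to the guidance problem, because the dynamics can be made linear and the relaxation of the thrust constraint is lossless [1–3].

Entry dynamics are strongly nonlinear. Liu, Shen and Lu [4] brought them within reach of SOCP by using energy as the independent variable, taking the cosine and sine of the bank angle as controls, and linearizing successively. Their exactness analysis concerns the linearized subproblems, and they leave convergence open. Their treatment of maximum crossrange [5] and later methods [6–8] also solve a sequence of local approximations. Such a sequence does not certify that its result is the best possible, or that a landing site is out of reach.

These two questions are central to the landing footprint problem. Its classical model is equilibrium glide, for which the necessary conditions have known integrals [9]. Lu and Xue [10] use this model to compute footprints from closest approaches to virtual targets. Saraf et al. [11] use a drag-profile planner.

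This paper shows that the model is convex in suitable variables. Let $d$ be the range-to-go and $\Delta\psi$ the heading error, and put $p=\cos d$ and $n=\sin d\sin\Delta\psi$. With speed $V$ and lift-to-drag ratio $E$ given as functions of energy, every equilibrium glide satisfies

$$
p^2+n^2+\frac{(1-V^2)^2p'^2+V^4n'^2}{E^2}\le 1 \tag{1}
$$

This constraint is convex, and it involves no flat-planet or small-heading approximation. Propositions 1–3 add the path constraints and determine when the resulting SOCP is exact. Proposition 4 treats a terminal heading, and Proposition 5 bounds the error for the full dynamics. No earlier exact convex formulation of these problems is known to the author.

Several ingredients are borrowed. Virtual targets come from Ref. [10], and $n$ is the sine of the crossrange parameter of Ref. [12]. Moving frames and a vehicle that may reverse are used for paths on the sphere in Ref. [13]. The reduced equations also govern a three-level quantum system. For that system, with constant bounds, Boscain, Chambrion and Charlot [14] show by explicit synthesis that the extremals from a vertex of an octant are optimal within it. The sufficiency inequality in Lemma 1 is of Arrow's type [15].

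Minimum time, minimum heat load and no-fly zones, all considered in Ref. [4], are not covered here. No numerical experiments are reported.

## II. Problem Formulation

### A. Trajectory Dynamics and Constraints

The non-dimensional variables of Ref. [4] are used. A prime denotes differentiation with respect to the energy $e\in[e_0,e_f]$, and the speed is $V=\sqrt{2(1-e)}\in(0,1)$. Let $P$ be the unit position vector, $T$ the unit horizontal direction of flight, and $N=P\times T$. The initial frame $(P_0,T_0,N_0)$ is given. The equations of motion of Ref. [4] read

$$
P'=w_1T,\qquad T'=-w_1P-w_2N,\qquad N'=w_2T \tag{2}
$$

$$
w_1=\frac{\cos\gamma}{rD},\qquad w_2=\frac{\beta\sin\sigma}{\cos\gamma}+\Omega g_2 \tag{3}
$$

$$
r'=\frac{\sin\gamma}{D},\qquad \gamma'=\beta\cos\sigma-\frac{1/r-V^2}{V^2}\,w_1+\Omega g_1 \tag{4}
$$

Here $r$ is the radius, $\gamma$ the flight-path angle, $\sigma$ the bank angle, $D$ the drag acceleration and $\Omega\ge0$ the rotation rate. The Coriolis and centripetal terms $g_1,g_2$ are independent of $\sigma$ and smooth in the frame. Only $g_2$ is singular at $|\gamma|=\pi/2$. The ratio $E(e)>0$ is Lipschitz, and

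$$
\alpha=E/(1-V^2),\qquad \beta=E/V^2
$$

Until Sec. V the equilibrium-glide model is used. It sets $\Omega=0$ and $\gamma=\gamma'=0$, drops the equation for $r'$, and sets $r=1$ except in the density. Then $\cos\sigma=1/(\alpha D)$.

The limits on heating rate, load and dynamic pressure amount to $D\le D_{\max}(e)$, that is, $\cos\sigma\ge\omega_l(e):=1/(\alpha D_{\max})$. The bank limits are $\sigma_{\min}\le|\sigma|\le\sigma_{\max}$ with $\pi/2\le\sigma_{\max}\le\pi$. Put $\omega_h=\cos\sigma_{\min}$, and suppose that $\omega_l$ is Lipschitz with $0<\omega_l<\omega_h$. The model is then Eq. (2) with $w$ in

$$
U(e)=\{(\alpha u_1,\beta u_2):\ u_1^2+u_2^2=1,\ \omega_l\le u_1\le\omega_h\} \tag{5}
$$

Unless Eq. (5) is named, Secs. III and IV hold for any compact sets $U(e)\subset\{w_1>0\}$ that are symmetric about the $w_1$-axis, not contained in it, and Lipschitz in $e$ in the Hausdorff distance. This allows the angle of attack to be a second control.

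### B. Choice of States

For a target given by a unit vector $a$, define

$$
z=(p,n)=(a\cdot P,\ a\cdot N),\qquad t=a\cdot T
$$

Equation (2) gives

$$
z'=t\,w,\qquad t'=-z\cdot w,\qquad |z|^2+t^2=1 \tag{6}
$$

The *downrange* $\Lambda$ and *crossrange* $\Phi$ of a point are defined by writing it as $\cos\Phi\,(\cos\Lambda\,P_0+\sin\Lambda\,T_0)+\sin\Phi\,N_0$. For the target,

$$
z_0=(p_0,n_0)=(\cos\Phi\cos\Lambda,\ \sin\Phi),\qquad t_0=\cos\Phi\sin\Lambda
$$

Throughout, the target is not initially behind the vehicle: $t_0\ge0$.

### C. Optimal Control Problem

A *glide* is a solution of Eq. (2) with measurable $w(e)\in U(e)$. An *averaged glide* has $w(e)\in\operatorname{conv}U(e)$, which for Eq. (5) represents rapid bank reversals.

Three standard facts are used [16]. On bounded sets of controls, weak-* convergence implies uniform convergence of the frames. Controls with values in given compact convex sets form a weak-* compact class. Averaged glides are exactly the uniform limits of glides.

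The closest-approach problem is

$$
\textbf{P0:}\qquad W_0=\max\ a\cdot P(e_f)\quad\text{over averaged glides}
$$

Thus $\arccos W_0$ is the infimum of the miss distance over glides. The choice $a=N_0$ is the maximum-crossrange problem. The choice $a=-P_0$ maximizes the distance from the initial point.

## III. Solution by Second-Order Cone Programming

### A. Relaxation of Control Constraints

Enlarge the control set to

$$
K(e)=\operatorname{conv}\big(U(e)\cup-U(e)\big)
$$

A solution of Eq. (2) with $w\in K$ is a *reversible glide*. This fictitious vehicle may stop or fly backward. The set $K(e)$ is symmetric about both axes and contains a fixed disk about the origin. Let $\|\cdot\|_e$ be the norm with unit ball $K(e)$.

### B. Convex Dynamics

**Proposition 1**

*A Lipschitz curve $z$ with $z(e_0)=z_0$ is produced by a reversible glide if and only if*

$$
|z|^2+\|z'\|_e^2\le1\quad\text{a.e.} \tag{7}
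$$

*In particular, these curves form a convex set.*

*Proof:* Equation (6) gives $\|z'\|_e\le|t|$, which is Eq. (7). This direction does not depend on the sign of $t_0$.

Conversely, put $t=\sqrt{1-|z|^2}$. Equation (7) gives $|(t^2)'|\le Ct$. The functions $\sqrt{t^2+c}$, $c>0$, therefore have a common Lipschitz constant, and so $t$ is Lipschitz. Set $w=z'/t$ where $t>0$ and $w=0$ elsewhere. Then $w\in K$. Equation (6) holds by differentiation where $t>0$, and $z'=0$, $t'=0$ a.e. where $t=0$. By uniqueness for this linear system, $(z,t)$ are the components of $a$ in the frame generated by $w$. ∎

A curve satisfying Eq. (7) and $z(e_0)=z_0$ is called *feasible*, and the reversible glide just constructed is its *lift*. The convex problem is

$$
\textbf{P1:}\qquad W=\max\ p(e_f)\quad\text{over feasible curves}
$$

The maximum is attained, and $W_0\le W$. For Eq. (5), constraint (7) is equivalent to

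$$
\begin{gathered}
p'=\alpha v_1,\qquad n'=\beta v_2,\qquad p^2+n^2+s^2\le1,\\
\sqrt{v_1^2+v_2^2}\le s,\qquad |v_1|\le\omega_hs,\qquad |v_2|\le\sqrt{1-\omega_l^2}\;s
\end{gathered} \tag{8}
$$

with auxiliary variables $v_1,v_2,s$. Problem P1 is then an SOCP whose data contain no reference trajectory.

### C. Assurance of Exactness

The first result is a test on the solution of P1. It has no restriction on range.

**Proposition 2**

*Suppose that $W<1$.*

*(a) Problem P1 has a unique solution, and $t>0$ on $(e_0,e_f]$ along its lift.*

*(b) $W_0=W$ if and only if $p$ is strictly increasing. In that case the lift is the unique solution of P0.*

*(c) Suppose also that $W_0=W$ and that $U$ is given by Eq. (5). There is $e_s\in[e_0,e_f]$ such that before $e_s$ the lift is a glide with bank angle of one sign. After $e_s$ it flies straight toward the target with $u=(\omega_h,0)$. If $\sigma_{\min}=0$, it is a glide throughout.*

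*Proof:* See the Appendix.

The next result guarantees exactness in advance. Let $S_{\max}=\int_{e_0}^{e_f}\max_{w\in U(e)}w_1\,de$ be the maximum range. Let $\Phi_c$ be the greatest crossrange of a reversible glide.

**Assumption 1**

*(i) For every $e_1\in[e_0,e_f)$, each reversible glide of greatest crossrange on $[e_1,e_f]$, measured from its frame at $e_1$, has a ground track shorter than $\pi/2$. (ii) $S_{\max}+\Phi_c<\pi$.*

**Remark 1:**
Both conditions hold if $S_{\max}<\pi/2$, about 10,000 km on Earth. For constant $E$ and initial speed $V_0$, one has $S_{\max}\le-\tfrac12E\ln(1-V_0^2)$. The X-33 values quoted in Ref. [4], $E\approx0.8$ and 7626 m/s, give about 1.1 rad. Vehicles of much longer range must be checked by Proposition 2.

Let $S_c$ be the length of the ground track obtained from P1 with $a=N_0$.

**Proposition 3**

*Under Assumption 1, $W_0=W$ for $a=N_0$ and for every target with downrange $S_c\le\Lambda\le\pi$, whatever its crossrange.*

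*Proof:* See the Appendix.

**Remark 2:**
For these targets one convex program decides reachability. If $W<1$, it proves the target unreachable and returns the globally closest approach. If $W=1$, an averaged glide reaches the target. In the latter case P1 may have many solutions, and the one returned need not be flyable. The proof locates an averaged glide to the target in a two-parameter family built from solutions of P1.

### D. Discretization and the Solution Procedure

Divide $[e_0,e_f]$ into $M$ equal cells and take $z$ linear on each. On each cell, replace $K(e)$ by its value at the left end, shrunk by a factor $1-C/M$ so that it lies in every $K(e)$ of the cell. Impose Eq. (7) at both ends of each cell. For Eq. (5) this is an SOCP of size $O(M)$. By convexity, its feasible curves satisfy Eq. (7) between the nodes as well.

If $W<1$ and $t_0>0$, the discrete value is $W-O(1/M)$. Indeed, $t$ is bounded away from zero along the optimum, so its interpolant $z_I$ violates the nodal bounds on $\|z'\|$ by $O(1/M)$. By concavity of $\sqrt{1-|z|^2}$, the curve $(1-\theta)z_I+\theta z_0$ gains a margin $\theta t_0$. It is therefore feasible for some $\theta=O(1/M)$.

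For Eq. (5), the procedure is as follows:

1. Compute $z_0$ and solve P1.
2. If $W<1$, check that $p$ is strictly increasing. This is automatic under Proposition 3.
3. Recover $u_1=p'/(\alpha t)$, $u_2=n'/(\beta t)$ and $D=1/(\alpha u_1)$, where $t=\sqrt{1-|z|^2}$.

## IV. Terminal Heading

Let the terminal position and heading be prescribed as a frame $(P^*,T^*,N^*)$, and let the vehicle data be given on $[e_0,\bar e]$. The problem of greatest arrival speed is

$$
\textbf{P2:}\qquad \min\ e_f\quad\text{over averaged glides that end at }(P^*,T^*,N^*)
$$

There are now three terminal conditions, while $z$ has two components. The third condition is met by choosing a virtual target in

$$
\mathcal L=\{a:\ |a|=1,\ a\cdot T_0>0,\ a\cdot T^*>0\}
$$

For $a\in\mathcal L$, let $\hat e(a)$ be the least energy at which a feasible curve reaches $z^*=(a\cdot P^*,a\cdot N^*)$, or $\infty$ if none does. A feasible curve may stop, so $\hat e(a)$ is found by bisection on convex feasibility problems.

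**Proposition 4**

*(a) Every reversible glide that ends at the prescribed frame has $e_f\ge\hat e(a)$ for all $a\in\mathcal L$.*

*(b) Let $a\in\mathcal L$ be a local maximizer of $\hat e$ with $e_0<\hat e(a)<\infty$. Then it is a global maximizer. The curve that reaches $z^*$ at $\hat e(a)$ is unique, and its lift ends exactly at the prescribed frame. If $p$ is strictly increasing, the lift is a global solution of P2. For Eq. (5), this solution has at most one straight segment or bank reversal, and on each side of it the solution is a glide with bank angle of one sign.*

*(c) For Eq. (5), consider straight flight with $u=(\omega_h,0)$ over a range in $(0,\pi)$, ending before $\bar e$. For all terminal frames near its final frame, there is a maximizer as in (b) with $p$ strictly increasing.*

*Proof:* See the Appendix.

## V. Full Equations of Motion

This section returns to Eqs. (2)–(4), including phugoid oscillations and planet rotation. Problem P1 is formed with Eq. (5). Put $\xi=1/(\alpha D)$, which increases with altitude.

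**Assumption 2**

*The drag is $D=\kappa(e)\exp[(1-r)/\epsilon]$, and $\kappa$ and $E$ are positive and $C^2$. An admissible trajectory satisfies the bank limits, $|\gamma|<\pi/2$, and $\omega_l(e)\le\xi\le\bar\xi$ for a constant $\bar\xi\ge1$. At both ends $\gamma=0$, and $\xi$ has a prescribed value in $(\omega_l,\omega_h)$. All data other than $\epsilon$ and $\Omega$ are fixed.*

The lower bound on $\xi$ expresses the path constraints, and the upper bound is an altitude ceiling. Let $W_{\epsilon,\Omega}$ be the supremum of $a\cdot P(e_f)$ over all admissible trajectories, and put $\delta=\sqrt\epsilon+\Omega$.

**Proposition 5**

*Under Assumption 2 there is a constant $C$ such that, for all small $\delta$:*

*(a) $W_{\epsilon,\Omega}\le W+C\delta$ if $t_0>0$, and $W_{\epsilon,\Omega}\le W+C(\sqrt\epsilon\,|\ln\epsilon|+\Omega)$ if $t_0=0$.*

*(b) If $W=W_0<1$, or if Proposition 3 applies, some admissible trajectory with finitely many bank reversals has $a\cdot P(e_f)\ge W-C\delta$.*

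*Proof:* See the Appendix.

**Remark 3:**
Part (a) covers every admissible trajectory, including those far from equilibrium. The trajectory in (b) satisfies the dynamics and constraints exactly, though its construction may use $O(1/\delta)$ reversals. For Earth, $\sqrt\epsilon\approx0.03$ and $\Omega\approx0.06$. The constant depends on the mission and is not evaluated here.

## VI. Conclusions

In target-relative states, equilibrium glide on a sphere has a convex relaxation that retains the nonlinear kinematics. For closest approach with a positive relaxed miss distance, exactness is equivalent to a decreasing range-to-go. Under Assumption 1, exactness holds for maximum crossrange and for all targets sufficiently far downrange. In these cases one cone program gives the global optimal value, and under Assumption 2 it gives that of the full equations asymptotically. Short targets that require energy to be wasted, running costs and no-fly zones remain to be treated.

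## Appendix: Proofs

The letter $C$ denotes constants that may change from line to line. Let $h(e,q)=\max_{w\in K(e)}q\cdot w$.

### A. Two Lemmas

Fix a reversible glide with control $w$, a unit vector $a$ and a vector $b$. Let $(z,t)$ and $(\bar z,\bar t)$ be their components in the moving frame. Both pairs satisfy the differential equations in Eq. (6). Define

$$
q=t\bar z-\bar tz,\qquad \Delta=z_1\bar z_2-z_2\bar z_1,\qquad H=h(e,q)
$$

Direct computation gives, with $J=b\times a$,

$$
q'=\Delta\,(w_2,-w_1),\qquad q=(J\cdot N,\,-J\cdot P),\qquad |q|^2+\Delta^2=|J|^2 \tag{A1}
$$

Let $(\tilde z,\tilde t)$ be the components of $a$ under another control $\tilde w$ from the same initial frame. Differentiating $\bar z\cdot\tilde z+\bar t\tilde t$ gives

$$
(\bar z\cdot\tilde z+\bar t\tilde t)(e_f)-a\cdot b=\int_{e_0}^{e_f}(\tilde w-w)\cdot(\tilde t\bar z-\bar t\tilde z)\,de \tag{A2}
$$

The *maximum condition* is $q\cdot w=H$ a.e.

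**Lemma 1**

*Under the maximum condition, either $H\equiv0$ or $H>0$ on $[e_0,e_f]$. Suppose that $H>0$ and $t\ge0$. Then $t>0$ on $(e_0,e_f)$, and where $t>0$ the vector $\lambda=q/t$ has the following properties.*

*(i) $(\bar t/t)'=-H/t^2$ and $\lambda'=Hz/t^2$.*

*(ii) For every $|\tilde z|\le1$,*

$$
\lambda'\cdot\tilde z+\sqrt{1-|\tilde z|^2}\;h(e,\lambda)\le(\lambda\cdot z)' \tag{A3}
$$

*Hence $\lambda\cdot(\tilde z-z)$ is nonincreasing along any curve $\tilde z$ satisfying Eq. (7), whatever its initial value.*

*(iii) For $i=1,2$, $\lambda_iz_i'\ge0$ a.e. The zero set of $\lambda_i$ is empty, a point, or an interval on which $z_i=0$.*

*(iv) $w\in\operatorname{conv}U$ a.e. where $\lambda_1>0$.*

*Proof:* The function $H$ is Lipschitz, and $(1-C|s|)K(e)\subset K(e+s)$ for small $s$. By Eq. (A1), $q'\cdot w=0$. So for a.e. $e$ and both signs of $s$,

$$
H(e+s)\ge(1-C|s|)\,w(e)\cdot q(e+s)=(1-C|s|)H(e)+o(s)
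$$

Thus $|H'|\le CH$, and Gronwall's inequality gives the alternative.

Next, $t'\bar t-t\bar t'=q\cdot w=H$. At a zero of $t$ one has $\bar t\ne0$, because $q\ne0$. Near it $(t/\bar t)'=H/\bar t^2>0$. An interior zero would therefore be a change of sign, which is excluded.

The same identity and $\lambda=\bar z-(\bar t/t)z$ give (i).

For (ii), the left side of Eq. (A3) equals $(H/t^2)\big(z\cdot\tilde z+t\sqrt{1-|\tilde z|^2}\big)$. By the Cauchy–Schwarz inequality this is at most $H/t^2$. The right side is $H|z|^2/t^2+H=H/t^2$. Equation (7) gives $\lambda\cdot\tilde z'\le\sqrt{1-|\tilde z|^2}\,h(e,\lambda)$, and the monotonicity follows.

For (iii), symmetry of $K$ gives $\lambda_iw_i\ge0$. Hence $(\lambda_iz_i)'\ge Hz_i^2/t^2$. Between two zeros of $\lambda_i$ this forces $z_i=0$, and then $\lambda_i'=0$.

For (iv), when $\lambda_1>0$ each point of $-U$ gives a smaller value of $\lambda\cdot w$ than its mirror image in $U$. A maximizer over $K$ is therefore a convex combination of points of $U$. ∎

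**Lemma 2**

*Let $\ell\in\mathbb R^2$ be a unit vector. Let $z$ maximize $\ell\cdot z(e_f)$ over feasible curves, with maximum less than 1. Then its lift satisfies the maximum condition with $b=\ell_1P(e_f)+\ell_2N(e_f)$ and $H>0$. Moreover, $t>0$ on $(e_0,e_f]$, $\lambda(e_f)=\ell$, $b\cdot T_0\ge0$, and the maximizer is unique.*

*Proof:* The left side of Eq. (A2) is $\ell\cdot(\tilde z-z)(e_f)$, which is nonpositive for controls in $K$. Apply it to $w+\theta(\tilde w-w)$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\int q\cdot(\tilde w-w)\,de\le0$ for all $\tilde w\in K$, and hence the maximum condition. Note that $q(e_f)=t(e_f)\ell$.

Suppose that $H\equiv0$, so that $q\equiv0$.

- If $J\ne0$, Eq. (A1) gives $w=0$. Then $z$ is constant and $t\equiv0$.
- If $J=0$, the maximum $a\cdot b$ is $-1$. The constant curve is feasible, so $z_0=-\ell$.

In both cases the constant curve is optimal, $|z_0|=1$ and $z_0\ne\ell$. Consider $\tilde z=z_0+\rho(\ell-z_0)$ with $\rho=c(e-e_0)^2$. It has $1-|\tilde z|^2=\rho(1-\rho)|\ell-z_0|^2$ and $\|\tilde z'\|_e^2\le Cc\rho|\ell-z_0|^2$. For small $c>0$ it is feasible and strictly better, a contradiction.

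Thus $H>0$, which gives $t(e_f)>0$ and $\lambda(e_f)=\ell$. Lemma 1 gives $t>0$ in the interior. The ratio $\bar t/t$ decreases to zero at $e_f$, so $\bar t(e_0)\ge0$.

If two maximizers differed, their midpoint would be a maximizer. By strict concavity of $\sqrt{1-|z|^2}$, its lift would have $\|w\|_e<1$ a.e. where they differ. This contradicts the maximum condition with $H>0$. ∎

### B. Proof of Proposition 2

Part (a) is Lemma 2 with $\ell=(1,0)$.

If $p$ is strictly increasing, Lemma 1(iii) shows that $\lambda_1>0$ except at one point at most. By Lemma 1(iv) the lift is an averaged glide, so $W_0=W$.

Conversely, let an averaged glide with control $\tilde w$ attain $W$. By uniqueness it produces the curve $z$, so $|\tilde t|=t>0$ on $(e_0,e_f]$. If $\tilde t<0$ there, then $p'=\tilde t\tilde w_1<0$ a.e. This contradicts $\lambda_1(e_f)=1$ and Lemma 1(iii). Hence $\tilde t=t$, $\tilde w=w$ and $p'>0$ a.e. This proves (b).

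For Eq. (5) and $\lambda_1>0$, the maximum condition gives

$$
u_1=\min\left\{\omega_h,\ \max\left\{\omega_l,\ \frac{\alpha q_1}{\sqrt{\alpha^2q_1^2+\beta^2q_2^2}}\right\}\right\} \tag{A4}
$$

and $u_2=\operatorname{sign}(\lambda_2)\sqrt{1-u_1^2}$ where $\lambda_2\ne0$. Since $\lambda_2(e_f)=0$, Lemma 1(iii) gives $e_s$ such that $\lambda_2$ has one strict sign before $e_s$, and $\lambda_2=n=0$ after it. This proves (c). Since $q$ never vanishes, Eq. (A4) also shows that $u_1$ is Lipschitz. ∎

### C. Proof of Proposition 3

By symmetry take $\Phi\ge0$. For any unit vector $\tilde a$, let $W(\tilde a)$ be the maximum of $\tilde a\cdot P(e_f)$ over reversible glides.

Assumption 1(i) gives $\Phi_c<\pi/2$. By Lemma 2, all reversible glides of greatest crossrange produce the same curve $z$ for $a=N_0$. They therefore have the same length $S_c<\pi/2$. A point at distance $d<\pi/2$ from $P_0$ satisfies $\cos d=\cos\Lambda\cos\Phi$. Hence every point of such a track has downrange of magnitude less than $S_c$.

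**Case 1: $W<1$.** Apply Lemma 2 with $\ell=(1,0)$, so that $b=P(e_f)$. By Lemma 1(iv), it suffices to show that $\lambda_1$ has no zero $e_1\in(e_0,e_f)$. There are three possibilities for such a zero.

*First, $p(e_1)<0$.* Then $\lambda_1'(e_1)<0$, so $e_1$ is the only zero by Lemma 1(iii). Hence $\lambda_1(e_f)<0$, which is false.

*Second, $p(e_1)=0$.* Then $b\cdot P(e_1)=\lambda_1(e_1)=0$, so the track on $[e_1,e_f]$ has length at least $\pi/2$. Measure crossrange from the frame at $e_1$, and let $\tilde a$ be any point with the same crossrange as $a$. For this point $\lambda\cdot(\tilde z-z)=0$ at $e_1$. By Lemma 1(ii), every reversible glide from this frame has $\tilde a\cdot\tilde P(e_f)\le W$.

Reversible glides may stop, so they all remain at distance at least $\arccos W>0$ from the circle formed by these points. They therefore stay on one side of it. The point $b$ is at exactly that distance. It thus has the greatest possible crossrange on that side, contradicting Assumption 1(i).

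*Third, $p(e_1)>0$.* Again $e_1$ is the only zero, and now $\lambda_1<0$ before it. There $p$ is nonincreasing, hence positive, and $\lambda_1$ is increasing. So $p_0>0$, which gives $S_c\le\Lambda<\pi/2$ and $t_0>0$. Also $\lambda_1(e_0)<0$. By Lemma 1(ii), every $\tilde a$ of crossrange $\Phi$ with $\tilde p_0>p_0$ has

$$
W(\tilde a)\le W+\lambda_1(e_0)(\tilde p_0-p_0)<W \tag{A5}
$$

If $\Phi<\Phi_c$, take $\tilde a$ on the maximum-crossrange track, so that $W(\tilde a)=1$. If $\Phi\ge\Phi_c$, give $\tilde a$ the downrange of the end of that track, so that $W(\tilde a)=\cos(\Phi-\Phi_c)\ge W$. In both cases $\tilde p_0>p_0$, contradicting Eq. (A5).

**Case 2: $W=1$.** An averaged glide ending at $a$ must be found. Since $\Lambda\ge S_c$, the opening observations give $\Phi<\Phi_c$. By Assumption 1(ii), no reversible glide reaches the meridian of downrange $\pi$. Downrange and crossrange are therefore plane coordinates on the set of all end points.

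For $0\le\theta\le\pi/2$, Case 1 applies to the virtual target

$$
a_\theta=-\cos\theta\,P_0+\sin\theta\,N_0
$$

Let $w^\theta\in\operatorname{conv}U$ be its optimal control and $b_\theta$ the end point. By uniqueness and compactness, $w^\theta$ is weak-* continuous in $\theta$. Uniqueness and symmetry give $w_2^0=0$. The path $b_\theta$ thus runs from crossrange 0 to crossrange $\Phi_c$.

Close this path of controls to a loop. First scale the second component of $w^{\pi/2}$ down to zero. The track length remains $S_c$, so the downrange is at most $\Lambda$. Then interpolate linearly to $w^0$. The crossrange remains zero, and the downrange runs from $S_c$ to $S_{\max}$. This already settles the case $\Phi=0$.

Let $\Phi>0$, and suppose that the loop of end points misses $a$. Its closing part avoids the ray of crossrange $\Phi$ and downrange greater than $\Lambda$.

The path $b_\theta$ avoids the opposite ray. Indeed, if $b_\theta$ has crossrange $\Phi$, then $\theta<\pi/2$. Since a reversible glide reaches $a$, one has $a_\theta\cdot b_\theta\ge a_\theta\cdot a$. So the downrange of $b_\theta$ has magnitude at least $\Lambda$, and it is nonnegative by Lemma 2.

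The loop therefore winds once around $a$. Contract the loop of controls linearly to $w^0$. All controls remain in $\operatorname{conv}U$, and the end points vary continuously. Some end point must equal $a$. ∎

For Eq. (5), the control found in Case 2 has Lipschitz $u_1$, since this is a convex combination of functions of the form (A4).

### D. Proof of Proposition 4

Part (a) follows from Proposition 1.

For (b), put $e_f=\hat e(a)$. The set $\mathcal R(e)$ of values of feasible curves at $e$ is compact and convex. For $e<e_f$ it omits $z^*$, and every point of $\mathcal R(e_f)$ lies within $C(e_f-e)$ of it. A limit of separating unit vectors gives $\ell$ such that $z^*$ maximizes $\ell\cdot z$ on $\mathcal R(e_f)$. Since $|z^*|<1$, Lemma 2 applies. The curve is unique, and $t>0$ on the closed interval.

For $\tilde a$ near $a$ one has $\hat e(\tilde a)\le e_f$. By stopping if necessary, a feasible curve for $\tilde a$ is at its terminal value at $e_f$. Lemma 1(ii) then gives $g\cdot\tilde a\le g\cdot a$, where

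$$
g=b^*-\lambda_1(e_0)P_0-\lambda_2(e_0)N_0,\qquad b^*=\ell_1P^*+\ell_2N^*
$$

Hence $g$ is a multiple of $a$. Along the lift, $\lambda_1P+\lambda_2N=b-(\bar t/t)a$. So $b^*-b$ is also a multiple of $a$. But $a\cdot b^*=\ell\cdot z^*=a\cdot b$, and therefore $b^*=b$.

The rotation taking the final frame of the lift to the prescribed frame thus fixes $b$. It also fixes $a$, whose components in the two frames agree. These vectors are independent, because $a\cdot T^*>0=b\cdot T^*$. The rotation is the identity, and (a) shows that the maximum is global.

If $p$ is strictly increasing, Lemma 1(iii) and (iv) make the lift an averaged glide, which is optimal by (a). The statement on bank angle follows from Lemma 1(iii) for $\lambda_2$, as in Proposition 2.

For (c), let the straight flight end at $e_f$, and take any sequence of frames converging to its final frame. The sets $K$ contain a fixed disk, and the two vector fields of Eq. (2) are bracket generating. By the Rashevsky–Chow theorem [16], nearby frames can be joined in a short energy interval. The least energies $e_j$ at which reversible glides reach the given frames therefore satisfy $\limsup e_j\le e_f$.

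For each $j$, some reversible glide arriving at $e_j$ satisfies the maximum condition with $q=(J_j\cdot N,-J_j\cdot P)$ and $|J_j|=1$. To see this, minimize the rotation angle to the given frame at energies slightly below $e_j$. The minimum is small and positive. A control variation $\delta w$ rotates the final frame, to first order, by the vector $\int(\delta w_1N-\delta w_2P)\,de$. The first variation gives the maximum condition with a unit vector. In the form $\int(h-q\cdot w)\,de=0$, this condition passes to weak-* limits.

Now take a convergent subsequence in $j$. The limit covers the distance $\int_{e_0}^{e_f}\alpha\omega_h\,de<\pi$ by energy $e_f$, so it is the straight flight. Its maximum condition forces $q_2\equiv0$ and $q_1\ge0$. Hence $J_j\to N_0$.

Let $a_j$ be the normalized projection onto $J_j^\perp$ of the tangent at the midpoint of the straight track, and put $b_j=a_j\times J_j$. For large $j$, both $t$ and $q_1$ are positive on the closed interval. So $a_j\in\mathcal L$, and $p$ is strictly increasing. By Lemma 1(ii), the curve maximizes $\lambda(e_j)\cdot z(e_j)$, and by Lemma 2 it is the only maximizer. A curve arriving earlier and stopping would be another. Thus $\hat e(a_j)=e_j$, which is a global maximum by (a).

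Every sequence has such a subsequence, so the conclusion holds on a neighborhood. ∎

### E. Proof of Proposition 5

Tildes denote the control and target components of a trajectory of Eqs. (2)–(4).

Along any admissible trajectory, $D$ lies between positive constants, $r-1=\epsilon\ln(\kappa\alpha\xi)=O(\epsilon)$, and $|\gamma'|\le C$. If $|\gamma|=\gamma_1$ somewhere, then $\gamma$ keeps its sign and $|\gamma|\ge\gamma_1/2$ on an interval of length $\gamma_1/C$. There $r$ changes by at least $\gamma_1^2/C$. Hence $|\gamma|\le C\sqrt\epsilon$, and

$$
\tilde w=(\alpha\xi,\ \beta\sin\sigma)+O(\delta),\qquad \gamma'=\beta(\cos\sigma-\xi)+O(\delta) \tag{A6}
$$

**Part (a).** The case $W=1$ is trivial. Otherwise take $\lambda$ from Lemma 2 with $\ell=(1,0)$, and put

$$
A=\alpha|\lambda_1|,\qquad B=\beta|\lambda_2|,\qquad \mu=\max\Big\{A,\ B\omega_l\big/\sqrt{1-\omega_l^2}\Big\}
$$

Then $h(e,\lambda)$ is the maximum of $As+B\sqrt{1-s^2}$ over $s\in[\omega_l,\omega_h]$. For admissible $\xi$ and $\sigma$,

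$$
(A-\mu)\xi+\mu\cos\sigma+B|\sin\sigma|\le h(e,\lambda) \tag{A7}
$$

Indeed, if $\mu=A$, the concave function $As+B\sqrt{1-s^2}$ is nondecreasing up to $\omega_l$. Its maximum over $[-1,\omega_h]$ is then $h$. If $\mu>A$, the function $\mu s+B\sqrt{1-s^2}$ is greatest at $s=\omega_l$, and $(A-\mu)\xi\le(A-\mu)\omega_l$.

Equations (A3), (A6) and (A7) give

$$
[\lambda\cdot(\tilde z-z)]'\le-G\gamma'+C\delta|\tilde t||\lambda|,\qquad G=|\tilde t|\mu/\beta \tag{A8}
$$

If $t_0>0$, then $\lambda$ is Lipschitz, and $G$ and $G'$ are bounded independently of the trajectory. Integration by parts gives $|\int G\gamma'\,de|\le C\sqrt\epsilon$. Integrating Eq. (A8) then yields $\tilde p(e_f)-W\le C\delta$.

If $t_0=0$, put $s=e-e_0$. The identity $(t/\bar t)'=H/\bar t^2$ near $e_0$ gives $t\ge s/C$. Hence $|\lambda|\le C/s$ and $|\lambda'|\le C/s^2$. Equation (6) gives $|\tilde t|\le Cs$ and $|\tilde z-z|\le Cs^2$. So $G$ and $|\tilde t||\lambda|$ are bounded, and $|G'|\le C/s$. Integrate Eq. (A8) from $s=\sqrt\epsilon$, where $\lambda\cdot(\tilde z-z)=O(\sqrt\epsilon)$. Integration by parts now gives the bound with the logarithm.

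**Part (b).** The earlier proofs provide an averaged glide that attains $W$ and has Lipschitz $u_1$. Smooth $u_1$ on the scale $\sqrt\epsilon$ to obtain $\hat u$ with

$$
|\hat u-u_1|\le C\sqrt\epsilon,\qquad |\hat u'|\le C,\qquad |\hat u''|\le C/\sqrt\epsilon
$$

Choose a smooth $\xi^0$ with the prescribed end values, with $(\kappa\alpha\xi^0)'=0$ at both ends, and with $\omega_l+m\le\xi^0\le\omega_h-m$ for some $m>0$.

Let $\chi(s)=(1+s)\exp(-s)$, so that $|\chi'|,|\chi''|\le\chi$ for $s\ge0$. For $k\ge1$ with $k\delta\le1$, define

$$
\eta=1-(1-k\delta)\left[1-\chi\!\left(\frac{e-e_0}{k\sqrt\epsilon}\right)\right]\left[1-\chi\!\left(\frac{e_f-e}{k\sqrt\epsilon}\right)\right]
$$

Then $\eta=1$ and $\eta'=0$ at both ends, and

$$
k\delta\le\eta\le1,\qquad |\eta'|\le\frac{2\eta}{k\sqrt\epsilon},\qquad |\eta''|\le\frac{4\eta}{k^2\epsilon},\qquad \int\eta\,de\le Ck\delta
$$

Prescribe the vertical motion by

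$$
\xi=(1-\eta)\hat u+\eta\xi^0,\qquad r=1+\epsilon\ln(\kappa\alpha\xi),\qquad \sin\gamma=r'/(\alpha\xi)
$$

The end conditions and the equation for $r'$ hold exactly. Also $|\gamma|\le C\sqrt\epsilon$ and

$$
|\gamma'|\le C\epsilon(1+|\xi'|^2+|\xi''|)\le C(\sqrt\epsilon+\eta/k^2)
$$

with $C$ independent of $k$.

Define $\cos\sigma$, as a function of $e$ and the frame, by solving the equation for $\gamma'$ in Eq. (4). By Eq. (A6), both $\xi$ and $\cos\sigma$ differ from $(1-\eta)u_1+\eta\xi^0$ by at most $C(\delta+\eta/k^2)\le C\eta/k$. Fix $k$ large. Both then have the form $(1-\eta)u_1+\eta\zeta$ with $\zeta\in[\omega_l+m/2,\ \omega_h-m/2]$. The path constraints and bank limits therefore hold. By concavity,

$$
|\sin\sigma|\ge(1-\eta)\sqrt{1-u_1^2}\ge(1-\eta)|u_2| \tag{A9}
$$

It remains to choose the sign of $\sigma$. Let $I(e)=\int_{e_0}^e\beta[\sin\sigma-(1-\eta)u_2]\,de$. On successive intervals of length at most $\delta$, take $\sigma$ negative if $I>0$ at the start, and positive otherwise. On each interval Eq. (2) is then an equation that is Lipschitz in the frame. By Eq. (A9), $I'$ has the sign of $\sigma$ or vanishes. Induction gives $|I|\le2\delta\max\beta$.

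It follows that $\big|\int_{e_0}^e(\tilde w-w)\,de\big|\le C\delta$ for all $e$. In Eq. (A2) with $b=P(e_f)$, the factor $\tilde t\bar z-\bar t\tilde z$ is uniformly Lipschitz. Integration by parts gives $|\tilde p(e_f)-W|\le C\delta$. ∎

## References

[1] Açıkmeşe, B. and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[2] Blackmore, L., Açıkmeşe, B., and Scharf, D. P., "Minimum-Landing-Error Powered-Descent Guidance for Mars Landing Using Convex Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 33, No. 4, 2010, pp. 1161–1171.

[3] Malyuta, D., et al., "Convex Optimization for Trajectory Generation," arXiv:2106.09125, 2021.

[4] Liu, X., Shen, Z., and Lu, P., "Entry Trajectory Optimization by Second-Order Cone Programming," *Journal of Guidance, Control, and Dynamics*, Vol. 39, No. 2, 2016, pp. 227–241.

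[5] Liu, X., Shen, Z., and Lu, P., "Solving the Maximum-Crossrange Problem via Successive Second-Order Cone Programming with a Line Search," *Aerospace Science and Technology*, Vol. 47, 2015, pp. 10–20.

[6] Wang, Z. and Grant, M. J., "Constrained Trajectory Optimization for Planetary Entry via Sequential Convex Programming," *Journal of Guidance, Control, and Dynamics*, Vol. 40, No. 10, 2017, pp. 2603–2615.

[7] Mceowen, S., et al., "Auto-tuned Primal-dual Successive Convexification for Hypersonic Reentry Guidance," arXiv:2411.08361, 2024.

[8] Wang, Z., "A Survey on Convex Optimization for Guidance and Control of Vehicular Systems," arXiv:2311.05115, 2023.

[9] Vinh, N. X., *Optimal Trajectories in Atmospheric Flight*, Elsevier, 1981.

[10] Lu, P. and Xue, S., "Rapid Generation of Accurate Entry Landing Footprints," *Journal of Guidance, Control, and Dynamics*, Vol. 33, No. 3, 2010, pp. 756–767.

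[11] Saraf, A., Leavitt, J. A., Mease, K. D., and Ferch, M., "Landing Footprint Computation for Entry Vehicles," AIAA Guidance, Navigation, and Control Conference, 2004.

[12] Shen, Z. and Lu, P., "Dynamic Lateral Entry Guidance Logic," *Journal of Guidance, Control, and Dynamics*, Vol. 27, No. 6, 2004, pp. 949–959.

[13] Li, S., et al., "Time-optimal Convexified Reeds-Shepp Paths on a Sphere," arXiv:2504.00966, 2025.

[14] Boscain, U., Chambrion, T., and Charlot, G., "Nonisotropic 3-level Quantum Systems: Complete Solutions for Minimum Time and Minimum Energy," arXiv:quant-ph/0409022, 2004.

[15] Seierstad, A. and Sydsæter, K., "Sufficient Conditions in Optimal Control Theory," *International Economic Review*, Vol. 18, No. 2, 1977, pp. 367–391.

[16] Agrachev, A. A. and Sachkov, Y. L., *Control Theory from the Geometric Viewpoint*, Springer, 2004.
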